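\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{exmp}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\title{\bf Almost Sure Convergence of Adherence in Large Heterogeneous Fleets with Participation-Coupled Rebalancing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the rebalancing model of Brar, Su, Kaur, and Zardini, each of $K$ drivers learns from allocation outcomes how far to trust the platform, and that trust changes the congestion met by the others. Convergence was known for a scalar mean-field approximation, under Poisson demand and a recommendation intensity no lower than the mean baseline participation. We prove convergence of the stochastic $K$-driver system itself. Demand is i.i.d.\ with any nonzero law, and the baselines $p_i$ and constant intensities $u_i$ are arbitrary numbers in $[\eta,1]$, where $\eta>0$. Once $K$ exceeds a threshold that depends only on $\eta$, the beliefs converge almost surely to an equilibrium, with no condition relating $u_i$ to $p_i$. Convergence holds for every $K$ if $u_i\le p_i$ for all $i$, or if $u_i\ge p_i/2$ for all $i$. In the latter case the equilibrium is unique, and the factor $1/2$ is sharp. When the mean intensity exceeds half the mean baseline by a fixed margin, every equilibrium lies within $O(K^{-1/2})$ of the mean-field one, and this order is sharp. Finally, we show that the mean-field adherence--throughput frontier is monotone for all intensities above half the mean baseline. If an adherence floor is feasible in this range but excludes full intensity, no adaptive policy meeting it exceeds the optimal mean-field throughput by more than $1/K$.
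\end{abstract}

\section{Introduction}
A Mobility-on-Demand platform with human drivers can recommend a rebalancing action but cannot enforce it. Adherence-aware models therefore give each driver a confidence level that responds to experience \cite{aavr}, using Beta reputation updates \cite{josang}. Brar, Su, Kaur, and Zardini \cite{source} coupled this learning to congestion in a stochastic model with $K$ drivers, and then approximated the model by a scalar recursion. Their main convergence theorem \cite[Thm.~III.3]{source} concerns that recursion. It assumes Poisson demand and a uniform intensity $u$ at least as large as the mean baseline participation $p$. The link between the recursion and the stochastic model is supported there by averaging heuristics and simulation.

More recent work selects recommendations and incentives period by period under uncertain adherence \cite{policymap}, and proves convergence of deterministic best-response dynamics in a three-location ride-hailing game \cite{li}. Neither addresses the long-run behavior of the stochastic model of \cite{source}, and we know of no result that does.

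A second line of work studies random processes with reinforcement by stochastic approximation \cite{benaim,pemantle}. It includes learning in market entry games \cite{duffy} and networks of cooperating or competing agents \cite{aleandri}. We borrow several established tools: the logarithmic time scale of \cite{benaim}, Rosenthal's potential \cite{rosenthal}, Thompson's metric \cite{thompson} as used for two-sided scalable maps \cite{sung}, and the \L ojasiewicz inequality \cite{loj} as used for noisy gradient methods \cite{tadic}.

These tools do not settle the case of a heterogeneous fleet. Growing trust raises the participation of a driver whose intensity $u_i$ exceeds the baseline $p_i$, and lowers it when $u_i<p_i$. The first group ascends the natural potential and the second descends it. Both groups can be present even when $u\ge p$. Moreover, drivers learn only when they participate, so each runs on a separate, belief-dependent clock. Our main device is a one-sided inequality that holds for both groups. Asymptotically, and up to $O(K^{-1/2})$, each driver participates at least as much as if the belief were the plain time average of the allocation probability. Consequently this average can turn from falling to rising but, up to small errors, cannot turn back. Excluding oscillation through a preserved sign is an idea from monotone systems \cite{hirsch}, although the present system is not assumed to be monotone.

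We make three contributions, for i.i.d.\ demand with any nonzero law. First, for $p_i,u_i\in[\eta,1]$ and $K\ge K_0(\eta)$, we prove that the stochastic system converges almost surely under every constant control (Theorem~\ref{thm:main}). The size restriction is unnecessary if $u_i\ge p_i/2$ for all $i$ or $u_i\le p_i$ for all $i$ (Theorem~\ref{thm:allK}). Second, we identify $u=p/2$ as the sharp threshold for uniqueness over all demand laws and fleet sizes. At a fixed margin above it, we bound the steady-state error of the mean-field approximation by $O(K^{-1/2})$ (Theorems~\ref{thm:mf}, \ref{thm:eq} and~\ref{thm:sharp}). Third, we remove the derivative condition from the frontier and control theorems \cite[Thms.~III.5, III.6]{source}, and compare constant control with adaptive control (Theorem~\ref{thm:control}).

Section~\ref{sec:model} sets out the model, Section~\ref{sec:theory} contains the results and proofs, and Section~\ref{sec:num} applies them to the examples of \cite{source}.

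\section{Model Formulation}\label{sec:model}
\subsection{Beliefs, Participation, and Allocation}
We use the microscopic model of \cite{source} with $K\ge2$ drivers. Driver $i$ has counts $\alpha_i(t),\beta_i(t)>0$ with arbitrary initial values. Put $n_i=\alpha_i+\beta_i$. The belief of the driver is $x_i=\alpha_i/n_i$. Given the past, the participation indicators $B_i(t)$ are independent Bernoulli variables with means $q_i(x(t))$, where
\[
q_i(x):=(1-x_i)p_i+x_iu_i=p_i+c_ix_i,\qquad c_i:=u_i-p_i .
\]
Of the $N(t)=\sum_iB_i(t)$ participants, $\min\{D(t),N(t)\}$ are chosen uniformly at random and receive a passenger. With $A_i(t)$ the allocation indicator,
\[
\alpha_i(t+1)=\alpha_i(t)+A_i(t),\qquad n_i(t+1)=n_i(t)+B_i(t).
\]

\begin{assumption}[Demand and participation]\label{ass}
Each $D(t)$ is independent of the past and of the current participation decisions, and has the law of a fixed $D\in\mathbb Z_{\ge0}$ with $\Prob(D\ge1)>0$. For some $\eta>0$, all $p_i$ and $u_i$ lie in $[\eta,1]$.
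\end{assumption}

\subsection{Equilibria of the Finite Fleet}
Let $g(a):=\E\min(1,D/a)$ for $a>0$. For independent Bernoulli variables with means $q_1,\dots,q_K$, let $M_{-i}$, $M_{-ij}$ and $M_{-ijk}$ be their sums with the indicated indices omitted. Define
\[
s_i(q):=\E\,g(1+M_{-i}),\qquad T(x):=s(q(x)).
\]
Given the past, $A_i(t)$ has mean $q_i(x(t))T_i(x(t))$. The map $T$ is polynomial and sends $[0,1]^K$ into $[g(K),1]^K$, where $g(K)>0$.

\begin{definition}[Equilibrium]
An equilibrium is a vector $x\in[0,1]^K$ with $T(x)=x$.
\end{definition}
At least one equilibrium exists, by Brouwer's theorem.

\subsection{Mean-Field Approximation}
A bar denotes the average over drivers. Set
\[
S(Q):=g(1+(K-1)Q),\qquad Q(\zeta):=\bar p+\bar c\,\zeta,\qquad F(\zeta):=S(Q(\zeta))-\zeta .
\]
The recursion of \cite{source}, with $p=\bar p$ and $u=\bar u$, starts from $\xi(0)\in[0,1]$ and $\nu(0)>0$ and reads
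\begin{equation}\label{eq:rec}
\nu(t+1)=\nu(t)+Q(\xi(t)),\qquad \xi(t+1)=\xi(t)+\frac{Q(\xi(t))}{\nu(t+1)}F(\xi(t)).
\end{equation}

\section{Theoretical Analysis}\label{sec:theory}
\subsection{Standing Assumptions and Basic Estimates}
Assumption~\ref{ass} is in force unless stated otherwise. Write $\delta:=K^{-1/2}$. The letter $C$, which may change from line to line, and the constants in $O(\cdot)$ depend only on $\eta$. We use the norm $\|x\|^2=K^{-1}\sum_ix_i^2$ and the orthogonal projection $\Pi x:=x-\bar x\one$.

\begin{lemma}[Allocation probabilities]\label{lem:S}
On $[\eta,1]$, the function $S$ is nonincreasing and $(1/\eta)$-Lipschitz, and $QS(Q)$ is strictly increasing. For $q\in[\eta,1]^K$ and every $i$, we have $|s_i(q)-S(\bar q)|\le2\delta/\eta$.
\end{lemma}
\begin{proof}
The function $g$ is nonincreasing, and $ag(a)=\E\min(a,D)$ is positive and nondecreasing. Hence
\begin{equation}\label{eq:g}
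0\le g(a)-g(b)\le (b-a)/b\qquad(0<a\le b).
\end{equation}
Since $1+(K-1)Q\ge K\eta$ and $Q/(1+(K-1)Q)$ is strictly increasing, the claims about $S$ follow. Also,
\[
|s_i(q)-S(\bar q)|\le\frac{\E|M_{-i}-(K-1)\bar q|}{K\eta}\le\frac{\sqrt K/2+1}{K\eta}\le\frac{2\delta}\eta.\qedhere
\]
\end{proof}

Put $d(l):=g(l+1)-g(l+2)$, so that $0\le d(l)\le1/(l+2)$. Then $\partial s_i/\partial q_j=-H_{ij}$, where $H_{ii}=0$ and $H_{ij}=\E\,d(M_{-ij})$ for $i\ne j$. The matrix $H$ is symmetric with nonnegative entries, and the Jacobian of $T$ is $-H\operatorname{diag}(c)$.

\begin{lemma}[Congestion matrix]\label{lem:H}
For $q\in[\eta,1]^K$,
\begin{equation}\label{eq:elastic}
\sum_jH_{ij}q_j=s_i(q)-\Prob(D>M_{-i}).
\end{equation}
The row sums and the operator norm of $H$ are at most $1/\eta$, and $\|\Pi H\|\le C\delta$. In particular, on $[0,1]^K$ the map $T$ is $(1/\eta)$-Lipschitz and $\Pi T$ is $C\delta$-Lipschitz.
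\end{lemma}
\begin{proof}
We have $q_jH_{ij}=\E[B_j\,d(M_{-i}-1)]$, with the convention $d(-1)=0$. So the left side of \eqref{eq:elastic} equals $\E[M_{-i}\,d(M_{-i}-1)]$. For integers $l\ge1$ we have $(l+1)g(l+1)-lg(l)=\Prob(D>l)$. This gives $l\,d(l-1)=g(l+1)-\Prob(D>l)$, which also holds for $l=0$ and proves \eqref{eq:elastic}.

Since $M_{-ij}$ stochastically dominates $\mathrm{Bin}(K-2,\eta)$, we have $H_{ij}\le\E(1+M_{-ij})^{-1}\le1/((K-1)\eta)$. This bounds the row sums and, by symmetry, the operator norm.

For distinct $i,j,k$, let $b_l=\Prob(M_{-ijk}=l)$. Then
\[
H_{ij}-H_{kj}=(q_k-q_i)\sum_{l\ge0}d(l)(b_{l-1}-b_l).
\]
The terms with $l<\eta K/2$ contribute at most $Ce^{-K/C}$ to the sum, by Hoeffding's inequality. A sum of independent Bernoulli variables is unimodal, so the remaining terms contribute at most $(C/K)\max_lb_l$. Let $\Lambda=\sum_l(1-q_l)\le K$. The variance $V$ of $M_{-ijk}$ is at least $\eta(\Lambda-3)$, and its characteristic function has modulus at most $\exp(-2V\sin^2(\omega/2))$. Fourier inversion gives $\max_lb_l\le C(1+\Lambda)^{-1/2}$. Therefore
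\[
|H_{ij}-H_{kj}|\le\frac{C|q_i-q_k|}{K\sqrt{1+\Lambda}} .
\]
Now $\sum_{i,k}(q_i-q_k)^2\le2K\Lambda$, and each of the at most $2K^2$ triples with $j\in\{i,k\}$ has $|H_{ij}-H_{kj}|\le C/K$. Hence the squared Frobenius norm of $\Pi H$ is
\[
\frac1{2K}\sum_{i,j,k}(H_{ij}-H_{kj})^2\le\frac CK.\qedhere
\]
\end{proof}

\subsection{Continuous-Time Representation}
For $\tau\ge0$, define
\begin{equation}\label{eq:ym}
m_i(\tau):=e^{-\tau}\!\int_0^{e^\tau}\!q_i(x(\lfloor t\rfloor))\,dt,\qquad
y_i(\tau):=\frac{e^{-\tau}}{m_i(\tau)}\int_0^{e^\tau}\!q_i(x(\lfloor t\rfloor))\,T_i(x(\lfloor t\rfloor))\,dt .
\end{equation}
Then $m_i\in[\eta,1]$. Moreover, $y_i\in[g(K),1]$ is an average of the past values of $T_i(x(t))$, with weights in $[\eta,1]$. Along a path we write $q_i=q_i(y(\tau))$ and $r_i:=q_i/m_i\in[\eta,1/\eta]$.

\begin{lemma}[Pathwise equations]\label{lem:ode}
The functions $y$ and $m$ are Lipschitz. Almost surely there is $R<\infty$ such that, with $\epsilon(\tau):=Re^{-\tau/3}$, we have $|x_i(\lfloor e^\tau\rfloor)-y_i(\tau)|\le\epsilon(\tau)$ and, for almost every $\tau$,
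\begin{equation}\label{eq:ode}
\dot y_i=r_i\,(T_i(y)-y_i)+O(\epsilon),\qquad \dot m_i=q_i-m_i+O(\epsilon).
\end{equation}
\end{lemma}
\begin{proof}
Up to bounded terms, the two integrals in \eqref{eq:ym} are the compensators of $n_i$ and $\alpha_i$. By Azuma's inequality and the Borel--Cantelli lemma, almost surely they differ from $n_i(t)$ and $\alpha_i(t)$ by at most a finite random multiple of $t^{2/3}$. The first integral is at least $\eta e^\tau$, which gives the bound on $x_i-y_i$. Differentiating \eqref{eq:ym} gives \eqref{eq:ode} without error terms, but with $q_i$ and $T_i$ evaluated at $x(\lfloor e^\tau\rfloor)$. In particular the derivatives are bounded. Replacing this argument by $y(\tau)$ costs $O(\epsilon)$, by the row-sum bound in Lemma~\ref{lem:H}.
\end{proof}

In the convergence proofs we fix such a path. \emph{Late} means beyond some time that may depend on the path and on all parameters. Differential relations hold almost everywhere.

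\subsection{Equilibrium Analysis}
\begin{theorem}[The recursion under every control]\label{thm:mf}
Every solution of \eqref{eq:rec} converges to a zero of $F$. If $\bar u\ge\bar p/2$, then $F$ has exactly one zero $x^\star$ in $[0,1]$, and
\begin{equation}\label{eq:mu}
|F(\zeta)|\ge\mu|\zeta-x^\star|\quad(\zeta\in[0,1]),\qquad \mu:=\min(1,2\bar u-\bar p).
\end{equation}
\end{theorem}
\begin{proof}
Each update is a convex combination, so $\xi(t)\in[0,1]$. The step sizes tend to zero and have infinite sum. Suppose that $\liminf\xi<\limsup\xi$. A level strictly between these values with $F\ne0$ could eventually be crossed in only one direction, so $F$ vanishes between them. But $\xi$ must enter this interval and would then stop, a contradiction. Hence $\xi$ converges, and the divergence of the step sizes forces $F=0$ at the limit.

If $\bar c\ge0$, then $F(\zeta)+\zeta$ is nonincreasing, which gives uniqueness and \eqref{eq:mu}. If $\bar c<0$, write
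\[
Q(\zeta)F(\zeta)=Q(\zeta)S(Q(\zeta))-\zeta Q(\zeta).
\]
The first term is strictly decreasing by Lemma~\ref{lem:S}. The derivative of $\zeta Q(\zeta)$ is $\bar p+2\bar c\zeta\ge2\bar u-\bar p\ge0$. Since $0<Q(\zeta)\le1$, both claims follow.
\end{proof}

\begin{theorem}[Accuracy and uniqueness]\label{thm:eq}
Suppose that $\bar u>\bar p/2$.
\begin{enumerate}
\item Every equilibrium $x$ satisfies $\max_i|x_i-x^\star|\le4/(\eta^2\mu\sqrt K)$.
\item There is $K_1(\eta)$ such that the equilibrium is unique whenever $2\bar u-\bar p\ge\eta$ and $K\ge K_1(\eta)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\sigma=S(\bar q(x))$. Lemma~\ref{lem:S} gives $|x_i-\sigma|\le2\delta/\eta$. Hence $|\bar q(x)-Q(\sigma)|\le2\delta/\eta$ and $|F(\sigma)|\le2\delta/\eta^2$. Part 1 now follows from \eqref{eq:mu}.

For part 2, let $\Delta$ be the difference of two equilibria. Then $\Delta=-\hat H\operatorname{diag}(c)\Delta$, where $\hat H$ is the average of $H$ over the segment joining them. By Lemma~\ref{lem:H} and symmetry,
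\[
\|\hat H-h(I-\Pi)\|\le C\delta,\qquad h:=\one^\top\hat H\one/K\in[0,1/\eta].
\]
It follows that $\|\Pi\Delta\|\le C\delta\|\Delta\|$ and $|(1+h\bar c)\bar\Delta|\le C\delta\|\Delta\|$.

By part 1, on the segment both $x_i$ and $T_i(x)$ equal $x^\star+O(\delta)$. So \eqref{eq:elastic} gives $\hat Hq(x^\star\one)\le(x^\star+C\delta)\one$ entrywise. Averaging over drivers yields $hQ(x^\star)\le x^\star+C\delta$. If $\bar c\ge0$, then $1+h\bar c\ge1$. Otherwise
\[
1+h\bar c\ge\frac{\bar p+2\bar cx^\star}{Q(x^\star)}-C\delta\ge\eta-C\delta .
\]
For large $K$ we obtain $\|\Delta\|\le C\delta\|\Delta\|$, and hence $\Delta=0$.
\end{proof}

\begin{exmp}[The order $K^{-1/2}$ is attained]
Take $p_i=u_i=p\in(0,1)$ and $D\sim\mathrm{Poisson}(Kp)$. With $M\sim\mathrm{Bin}(K-1,p)$ and $a=1+(K-1)p$,
\[
1-x_i=\E\frac{(1+M-D)_+}{1+M},\qquad 1-x^\star=\frac{\E(a-D)_+}{a}.
\]
The event $M<Kp/2$ has exponentially small probability. On its complement, the first ratio multiplied by $\sqrt K$ is bounded in $L^2$, and so is $(a-D)/\sqrt K$. The central limit theorem thus gives
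$\sqrt K\,(x^\star-x_i)\to(\sqrt{2-p}-1)/\sqrt{2\pi p}>0$.
\end{exmp}

\subsection{Global Convergence for Every Constant Control}
Let $\sigma(\tau):=S(\bar q(\tau))$, and define its running average $z\in[0,1]$ by
\[
\dot z=v:=\sigma-z,\qquad z(0)=0 .
\]
Put $\rho_i:=p_i+c_iz$ and $W_i:=q_i-\rho_i=c_i(y_i-z)$. By Lemmas~\ref{lem:S} and~\ref{lem:ode}, at late times
\begin{equation}\label{eq:ode2}
\dot y_i=r_i(\sigma-y_i)+O(\delta),\qquad \dot m_i=q_i-m_i+O(\delta).
\end{equation}

\begin{lemma}[One-sided participation bound]\label{lem:one}
At late times, $W_i\ge-C\delta$ for every $i$, whatever the sign of $c_i$. Consequently, at late times,
\begin{equation}\label{eq:two}
v\le F(z)+C\delta,\qquad \dot v\ge-C(|v|+\delta).
\end{equation}
\end{lemma}
\begin{proof}
Let $Z_i:=m_i(1+\log r_i)\le m_ir_i=q_i$. Then $\dot Z_i=\dot m_i\log r_i+\dot q_i/r_i$. By \eqref{eq:ode2}, $\dot q_i/r_i=p_i+c_i\sigma-q_i+O(\delta)$. Therefore
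\[
\dot Z_i+Z_i=p_i+c_i\sigma+m_i\,(r_i\log r_i-r_i+1)+O(\delta)\ge p_i+c_i\sigma-C\delta .
\]
Since $\dot\rho_i+\rho_i=p_i+c_i\sigma$, we get $\liminf(Z_i-\rho_i)\ge-C\delta$. The first claim follows from $q_i\ge Z_i$.

Next,
\begin{equation}\label{eq:vF}
v-F(z)=S(Q(z)+\bar W)-S(Q(z)),
\end{equation}
which is at most $C\delta$ by Lemma~\ref{lem:S}. Finally,
\[
\dot q_i=r_i(c_iv-W_i)+O(\delta)\le C(|v|+\delta).
\]
Because $S$ is nonincreasing and Lipschitz, this gives $\dot\sigma\ge-C(|v|+\delta)$ wherever $\sigma$ and $\bar q$ are differentiable. Now use $\dot v=\dot\sigma-v$.
\end{proof}

\begin{lemma}[The learning clocks align]\label{lem:clock}
There is $\theta_0(\eta)>0$ with the following property. If $0<\theta\le\theta_0$ and $K$ exceeds a threshold depending only on $\eta$ and $\theta$, then $\max_i|r_i-1|\le C\theta$ at all late times. Here $C$ does not depend on $\theta$.
\end{lemma}
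\begin{proof}
Let $\theta<1$, $\ell=(2/\eta)\log(1/\theta)$ and $L=3\ell$. Take $K$ so large that $\delta\le\theta^2$ and $\delta e^{CL}<\theta$, with $C$ from \eqref{eq:two}. All times below are late.

\emph{Step 1: persistence of signs.} Apply Gronwall's inequality to \eqref{eq:two}, forward in time for the negative part of $v$ and backward in time for its positive part. This gives
\begin{align}
v(\tau)\ge0&\ \Longrightarrow\ v>-\theta\ \text{ on }[\tau,\tau+L],\label{eq:fwd}\\
v(\tau)\le0&\ \Longrightarrow\ v<\theta\ \text{ on }[\tau-L,\tau].\label{eq:bwd}
\end{align}

\emph{Step 2: quiet times.} Call $\tau$ \emph{quiet} if $|v|\le\theta$ on $[\tau-L,\tau]$. We claim that at a quiet time
\begin{equation}\label{eq:quiet}
\max_i|r_i-1|\le C\theta,\qquad |v-F(z)|\le C\theta^2 .
\end{equation}
From \eqref{eq:ode2},
\begin{align*}
\tfrac{d}{d\tau}(y_i-z)&=-r_i(y_i-z)+(r_i-1)v+O(\delta),\\
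\tfrac{d}{d\tau}(m_i-\rho_i)&=-(m_i-\rho_i)+W_i-c_iv+O(\delta).
\end{align*}
Both decay rates are at least $\eta$, and $e^{-\eta\ell}=\theta^2$. The first equation gives $|W_i|\le|y_i-z|\le C\theta$ on $[\tau-2\ell,\tau]$. The second then gives $|m_i-\rho_i|\le C\theta$ on $[\tau-\ell,\tau]$, and hence $|r_i-1|\le C\theta$ there. On this last interval the forcing in the first equation is $O(\theta^2)$, so $|W_i(\tau)|\le C\theta^2$. With \eqref{eq:vF}, this proves \eqref{eq:quiet}.

\emph{Step 3: all late times are quiet.} Let $J=[\liminf z,\limsup z]$. If $J$ is a point, then $z$ converges. Its derivative $v$ is Lipschitz, so $v\to0$ and we are done.

Otherwise, each interior point of $J$ is visited at arbitrarily late times with $v\ge0$, and at arbitrarily late times with $v\le0$. The former visits and \eqref{eq:two} give $F\ge-C\delta$ on $J$. By continuity, after enlarging $C$, we have $F(z(\tau))\ge-C\delta$ at all late times.

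Choose a late $\tau_0$ with $v(\tau_0)\ge0$, and suppose that $v$ first reaches $-\theta$ after $\tau_0$ at time $\tau_1$. By \eqref{eq:fwd}, $\tau_1>\tau_0+L$. By \eqref{eq:bwd}, $\tau_1$ is quiet. Then \eqref{eq:quiet} gives
\[
-\theta=v(\tau_1)\ge F(z(\tau_1))-C\theta^2\ge-C\theta^2 ,
\]
where $C$ has been enlarged in the last step. This is false for small $\theta$. Hence $v>-\theta$ after $\tau_0$.

By \eqref{eq:bwd}, every $\tau\ge\tau_0+L$ with $v(\tau)\le0$ is therefore quiet, and \eqref{eq:quiet} gives $F(z(\tau))\le C\theta^2$. Such visits occur at every interior point of $J$, so $F\le C\theta^2$ on $J$. Now \eqref{eq:two} yields $\limsup v\le C\theta^2+C\delta<\theta$ for small $\theta$. Thus all late times are quiet, and \eqref{eq:quiet} completes the proof.
\end{proof}

\begin{theorem}[Global convergence for every constant control]\label{thm:main}
For every $\eta>0$ there is $K_0(\eta)$ such that the following holds. For all $K\ge K_0(\eta)$, all $p_i,u_i\in[\eta,1]$, every demand law in Assumption~\ref{ass}, and all initial counts, $x(t)$ converges almost surely to a possibly random equilibrium $x^\infty$.

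If in addition $2\bar u-\bar p\ge\eta$, and in particular if $\bar u\ge\bar p$, then $x^\infty$ is the unique equilibrium and
\[
\max_i|x_i^\infty-x^\star|\le\frac{4}{\eta^3\sqrt K}.
\]
\end{theorem}
\begin{proof}
We will choose $\theta$ depending only on $\eta$. We then take $K_0\ge K_1$ so large that Lemma~\ref{lem:clock} applies, $\delta\le\theta$, and $\Pi T$ is $\frac12$-Lipschitz. The second assertion then follows from the first and Theorem~\ref{thm:eq}.

\emph{Step 1: reduction to one variable.} Extend $T$ to $\mathbb R^K$ by composing it with the nearest-point projection onto $[0,1]^K$. This preserves the Lipschitz bounds of Lemma~\ref{lem:H}. For each $\zeta\in[0,1]$, the contraction $x\mapsto\zeta\one+\Pi T(x)$ has a unique fixed point $X(\zeta)$, which is continuous in $\zeta$. Define the bounded continuous function
\[
f(\zeta):=\overline{T(X(\zeta))}-\zeta .
\]
Along the path, put $w:=T(y)-y$, $b:=\|\Pi w\|$ and $\varphi:=f(\bar y)$. Since $y=\bar y\one+\Pi T(y)-\Pi w$, we have
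\begin{equation}\label{eq:curve}
\|y-X(\bar y)\|\le2b,\qquad |\bar w-\varphi|\le Cb,\qquad \|w\|\le|\varphi|+Cb .
\end{equation}

\emph{Step 2: a Lyapunov function at late times.} By \eqref{eq:ode} and Lemma~\ref{lem:clock}, $\|\dot y-w\|\le C(\theta\|w\|+\epsilon)$. By Lemma~\ref{lem:H},
\[
\Pi\dot w=-\Pi H\operatorname{diag}(c)\,\dot y-\Pi\dot y
\]
differs from $-\Pi w$ by at most $C(\theta\|w\|+\epsilon)$ in norm. With \eqref{eq:curve}, this gives
\begin{equation}\label{eq:red}
|\dot{\bar y}-\varphi|\le C(b+\theta|\varphi|+\epsilon),\qquad
\dot b\le-b+C\theta(|\varphi|+b)+C\epsilon .
\end{equation}
For a constant $\kappa\ge1$, let $U:=\kappa b^2-\int_0^{\bar y}f(\zeta)\,d\zeta$. Then
\[
\dot U\le-\varphi^2-2\kappa b^2+C|\varphi|b+C\kappa\theta(\varphi^2+b^2)+C\kappa\epsilon .
\]
Use $C|\varphi|b\le\varphi^2/4+C^2b^2$ and set $\kappa=1+C^2$. Then choose $\theta\le\theta_0$ so small that
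\[
\dot U\le-\tfrac12(\varphi^2+b^2)+C\epsilon,\qquad \dot b\le-\tfrac12b+C(|\varphi|+\epsilon).
\]
Since $U$ is bounded and $\epsilon$ is integrable, $\int^\infty\|w\|^2\,d\tau<\infty$. As $w$ is Lipschitz, $w\to0$. Hence $b\to0$ and $\varphi\to0$.

\emph{Step 3: convergence to a single point.} The limit points of $\bar y$ form an interval $J$ on which $f=0$. Suppose that $|J|>0$, and take a late $\tau_0$ at which $\bar y$ is the midpoint of $J$. While $\bar y$ stays in $J$ we have $\varphi=0$, so $\dot b\le-b/2+C\epsilon$ and $|\dot{\bar y}|\le C(b+\epsilon)$. The total distance that $\bar y$ travels before leaving $J$ is thus at most
\[
C\Bigl(b(\tau_0)+\int_{\tau_0}^\infty\epsilon\,d\tau\Bigr).
\]
This is below $|J|/4$ if $\tau_0$ is late enough. Then $\bar y$ remains in the middle half of $J$ forever, contradicting the definition of $J$.

So $\bar y$ converges, and by \eqref{eq:curve} so does $y$. The limit is an equilibrium because $w\to0$. By Lemma~\ref{lem:ode}, $x(t)$ has the same limit.
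\end{proof}

\subsection{Global Convergence for Every Fleet Size}
\begin{theorem}[No restriction on $K$]\label{thm:allK}
Let $K\ge2$ and $p_i,u_i\in(0,1]$.
\begin{enumerate}
\item If $u_i\ge p_i/2$ for all $i$, there is a unique equilibrium, and $x(t)$ converges to it almost surely.
\item If $u_i\le p_i$ for all $i$, then $x(t)$ converges almost surely to a possibly random equilibrium.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $\eta=\min_i\min(p_i,u_i)$.

\emph{Part 1.} The hypothesis gives $|c_j|x_j\le q_j(x)$ on $[0,1]^K$. The inequality is strict when $q_j=1$, because $|c_j|<1$. We claim that
\begin{equation}\label{eq:strict}
\sum_jH_{ij}|c_j|x_j<T_i(x)\qquad\text{for all } i.
\end{equation}
If $\Prob(D>M_{-i})>0$, this follows from \eqref{eq:elastic}. Otherwise let $k$ be the number of $j\ne i$ with $q_j=1$. Since $\Prob(M_{-i}=k)>0$, we have $D\le k$ almost surely, and so $k\ge1$. For such an index $j$ we have $M_{-ij}\ge k-1$. Moreover, $d(l)=\E D/((l+1)(l+2))>0$ for $l\ge k-1$. Thus $H_{ij}>0$, and \eqref{eq:elastic} again gives \eqref{eq:strict}.

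The ratio of the two sides of \eqref{eq:strict} is the $i$th absolute row sum of the Jacobian of $T$ in logarithmic coordinates. By compactness these ratios are at most some $\kappa<1$ on $[g(K),1]^K$. Hence $T$ is a $\kappa$-contraction of this box in the metric $\operatorname{dist}(x,x')=\max_i|\log(x_i/x_i')|$. It has a unique fixed point $x^\infty$, and every equilibrium lies in the box.

Let $\varrho=\limsup_\tau\operatorname{dist}(y(\tau),x^\infty)<\infty$. Lemma~\ref{lem:ode} gives $\limsup_t\operatorname{dist}(T(x(t)),x^\infty)\le\kappa\varrho$. Balls in this metric are products of intervals, so the averaging formula \eqref{eq:ym} gives $\varrho\le\kappa\varrho$. Hence $\varrho=0$.

\emph{Part 2.} Rosenthal's potential $\Phi(q):=\E\sum_{k=1}^{N}g(k)$ satisfies $\partial\Phi/\partial q_i=s_i$. So the polynomial
\[
V(x):=\Phi(q(x))-\tfrac12\sum_ic_ix_i^2
\]
has $\partial_iV=c_i(T_i(x)-x_i)$. Write $G(\tau)$ for the Euclidean length of $\nabla V(y(\tau))$. Since $-1\le c_i\le0$ and $r_i\ge\eta$, \eqref{eq:ode} gives $\frac d{d\tau}V(y)\le-\eta G^2+R'e^{-\tau/3}$ for some finite $R'$. Hence $V(y)$ has a limit $V_\infty$, and
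\[
E:=V(y)-V_\infty+3(R'+1)e^{-\tau/3}
\]
decreases strictly to zero, with $-\dot E\ge\eta G^2+e^{-\tau/3}$.

We use the \L ojasiewicz inequality \cite{loj} in the following form. For a polynomial $V$, a compact set and a value $V_\infty$, there are $\vartheta\in[\frac12,1)$ and $C'<\infty$ such that $|V-V_\infty|^\vartheta\le C'|\nabla V|$ at all points of the set where $|V-V_\infty|$ is small enough. At late times it gives $E^\vartheta\le C''(G+e^{-\tau/6})$ for some finite $C''$. Therefore
\[
-\frac d{d\tau}E^{1-\vartheta}\ge\frac{(1-\vartheta)\eta}{2C''}\,G ,
\]
and $G$ is integrable. Since $\dot q_i=r_i\,\partial_iV(y)+O(\epsilon)$, the vector $q(y)$ converges, and so does $T(y)$. By Lemma~\ref{lem:ode} and \eqref{eq:ym}, $y$ and $x(t)$ converge to the limit of $T(y)$, which is thus an equilibrium.
\end{proof}

The two parts together cover every fleet with a common baseline $p>0$ under every uniform intensity $u>0$. Part 1 covers arbitrary positive baselines under every uniform intensity $u\ge1/2$.

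\begin{theorem}[The factor $1/2$ is sharp]\label{thm:sharp}
Let $p_i=p$ and $u_i=u$ for all $i$, with $0<u<p/2$. There are $\lambda_0>0$ and $0<\zeta_0<\zeta_1<1$ such that the following holds for $D\sim\mathrm{Poisson}(\lambda_0K)$ and all large $K$. The function $F$ has at least three zeros. Moreover, for all initial counts,
\[
\Prob\bigl(\max_ix_i^\infty\le\zeta_0\bigr)>0\qquad\text{and}\qquad\Prob\bigl(\min_ix_i^\infty\ge\zeta_1\bigr)>0 .
\]
\end{theorem}
\begin{proof}
The limit $x^\infty$ exists by Theorem~\ref{thm:allK}. Let $\zeta_0=p/(2(p-u))<1$. Then $\zeta_0Q(\zeta_0)=p^2/(4(p-u))>u$. Choose $\lambda_0\in(u,\zeta_0Q(\zeta_0))$ and $\zeta_1\in(\zeta_0,1)$ with $Q(\zeta_1)<\lambda_0$. By the law of large numbers, $T_i(\zeta\one)$ and $S(Q(\zeta))$ both tend to $\min(1,\lambda_0/Q(\zeta))$ as $K\to\infty$. For large $K$ we thus have $F(\zeta_0)<0<F(\zeta_1)$. Since $F(0)>0\ge F(1)$, there are at least three zeros.

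The map $T$ is nondecreasing in each coordinate, since $u<p$. So for large $K$ there is $\varepsilon>0$ with $T_i\le\zeta_0-\varepsilon$ on $[0,\zeta_0]^K$ and $T_i\ge\zeta_1+\varepsilon$ on $[\zeta_1,1]^K$.

Let $Y_i=\alpha_i-\zeta_0n_i$. Its increments lie in an interval of length one. They have conditional mean at most $-u\varepsilon$ as long as $\max_jY_j\le0$. By Hoeffding's lemma, $\sum_i\exp(8u\varepsilon Y_i)$ is a supermartingale until some $Y_j$ becomes positive, at which time it exceeds one. With positive probability, everyone participates and $D(t)=0$ during the first $t_0$ epochs. For large $t_0$ this brings the sum below $1/2$. By the maximal inequality, with conditional probability at least $1/2$ no $Y_j$ is positive afterwards. This proves the first inequality. For the second, use $Y_i=\zeta_1n_i-\alpha_i$ and initial epochs with $D(t)\ge K$.
\end{proof}

\subsection{Performance Frontier and Optimal Control}
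In this subsection the baselines only need to satisfy $p_i\in[0,1]$ and $\bar p>0$. For a uniform intensity $u\in[\bar p/2,1]$, Theorem~\ref{thm:mf}, applied with $\eta=\bar p/2$ to identical drivers, defines $x^\star(u)$. Put
\[
q^\star(u):=\bar p+(u-\bar p)x^\star(u),\qquad \Gamma(u):=q^\star(u)\,x^\star(u).
\]

\begin{theorem}[Frontier and adaptive policies]\label{thm:control}
On $[\bar p/2,1]$, the adherence $x^\star$ is continuous and nonincreasing, and the throughput $\Gamma$ is continuous and strictly increasing. Hence, for a floor $\underline x\in(0,x^\star(\bar p/2)]$, the largest $u^\circ$ with $x^\star(u^\circ)\ge\underline x$ is the unique maximizer of $\Gamma$ on $[\bar p/2,1]$ subject to $x^\star(u)\ge\underline x$.

Suppose also that $u^\circ<1$. Consider any nonanticipative policy $u_i(t)\in[0,1]$ in the stochastic system. Almost surely on the event $\liminf_t\sum_i\alpha_i(t)/\sum_in_i(t)\ge\underline x$,
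\[
\limsup_{t\to\infty}\frac1{Kt}\sum_{t'<t}\sum_iA_i(t')\le\Gamma(u^\circ)+\frac1K .
\]
\end{theorem}
\begin{proof}
Continuity follows from uniqueness of the zero and compactness. The identity $u=\bar p+(q^\star-\bar p)/S(q^\star)$ shows that $q^\star$ is injective. Since $q^\star(\bar p/2)<\bar p=q^\star(\bar p)$, it is strictly increasing. Now apply Lemma~\ref{lem:S} to $x^\star=S(q^\star)$ and $\Gamma=q^\star S(q^\star)$.

Let $a^\circ=1+(K-1)q^\star(u^\circ)$. Every $u>u^\circ$ violates the floor, and $q^\star$ is continuous and strictly increasing. Hence $g(a)<\underline x$ for all $a>a^\circ$. The function $h(a)=\E\min(a,D)=ag(a)$ is concave and nondecreasing, with $h(0)=0$. Given the past and $N(t)$, the expected number of allocations is $h(N(t))$.

Let $(\mathcal A,\mathcal N)$ be a limit point of the time averages of $\sum_iA_i(t)$ and $N(t)$. The strong law for bounded martingale differences and Jensen's inequality give $\mathcal A\le h(\mathcal N)$. The floor gives $\mathcal A\ge\underline x\,\mathcal N$. So either $\mathcal N=0$ or $g(\mathcal N)\ge\underline x$, and in both cases $\mathcal N\le a^\circ$. Therefore
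\[
\mathcal A\le h(a^\circ)=a^\circ x^\star(u^\circ)\le K\Gamma(u^\circ)+1.\qedhere
\]
\end{proof}

\begin{remark}[Performance of the actual fleet]
Suppose that all $p_i$, $u^\circ$ and $2u^\circ-\bar p$ are at least $\eta$, and that $K\ge K_0(\eta)$. Under the constant control $u^\circ$, Theorem~\ref{thm:main} shows that the long-run throughput is almost surely $K^{-1}\sum_iq_i(x^\infty)x_i^\infty=\Gamma(u^\circ)+O(K^{-1/2})$. Every driver's limiting adherence is at least $\underline x-O(K^{-1/2})$.
\end{remark}

\section{Numerical Examples}\label{sec:num}
We check the hypotheses on three parameter sets from \cite{source}. No simulation is needed.

\subsection{Heterogeneous baselines}
The microscopic experiment of \cite{source} has $K=100$, $u=0.9$, and baselines drawn uniformly from $(0,1)$. Since $u\ge1/2$, Theorem~\ref{thm:allK} shows that for every such draw the stochastic system has a deterministic almost sure limit.

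\subsection{Weak recommendations}
In \cite[Ex.~III.1]{source}, $p=0.9$. The uniqueness observed at $u=0.6$ holds for every $u\ge0.45$, every $K\ge2$ and every admissible demand law, both for the recursion and for the fleet with common baseline $p$. At $u=0.05$, where \cite{source} finds several mean-field equilibria, the recursion and this fleet still converge.

\subsection{Steady-state frontier}
The frontier in \cite{source} is computed for $K=100$, $p=0.3$ and Poisson demand with mean $50$. The monotonicity result \cite[Thm.~III.5]{source} requires, among other things, that $1+99q^\star(u)$ is never an integer on $[p,1]$. This quantity equals $30.7$ at $u=p$. It exceeds $31$ at $u=1$, because $x^\star\ge g(100)\ge\Prob(D\ge1)/100$. So that result does not apply to this example, whereas Theorem~\ref{thm:control} proves the monotonicity seen in the simulation.

\section{Conclusion}
For i.i.d.\ demand and baselines and intensities bounded away from zero, adherence in a sufficiently large fleet converges almost surely under every constant control. A mean intensity above half the mean baseline by a fixed margin makes the limit unique in large fleets, and places it within $O(K^{-1/2})$ of the mean-field prediction.

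We have not optimized $K_0(\eta)$, and the value given by the proof is very large. For smaller fleets, convergence remains open when some driver has $u_i<p_i/2$ while another has $u_j>p_j$.

\end{document}
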